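# Where and How Often DDIM and DDPM Hallucinate: Segment Convergence Without a Dominance Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian mixture target, Ashiq et al. (2026) show that DDIM approaches a tube around the segment between two modes, assuming that these modes dominate the rest of the trajectory. We remove that assumption. Under the exact score, we prove that (a) dominance sets in and persists, with a dimension-free failure bound whose exponent is optimal for every non-collinear mixture, and (b) the distance to the segment decays with no additive floor. For learned denoisers whose resolution lags behind the noise level, we prove more: *conditionally on hallucinating*, a trajectory lingers at the midpoint of a closest pair of modes and ends near their segment. We also determine the exponent of the hallucination probability. Up to a small error in this exponent, the DDPM rate is at most the square of the DDIM rate.

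## 1 Introduction

Diffusion models trained on separated modes produce samples that lie between the modes. Aithal et al. (2024) call this mode interpolation and attribute it to smoothing of the learned score. Ashiq et al. (2026) give a dynamical account. Their main result, Theorem 4.2 there, bounds the distance from a DDIM trajectory to a two-mode segment by

$$O\big(\sqrt d\,e^{-u}+Ne^{-\kappa}\big).$$

Here $d$ is the dimension, $N$ is the number of modes, and $u$ is logarithmic reverse time. The parameter $\kappa$ is a margin by which two modes are *assumed* to dominate at every time after a critical one.

This leaves three gaps. The assumption concerns the unknown trajectory and is checked only numerically. The term $Ne^{-\kappa}$ does not decay. Finally, hallucinations are rare, so a description of typical trajectories need not apply to them. This leads to our question:

> *Can convergence to a segment be proved with no assumption on the trajectory, and does it hold for the trajectories that hallucinate?*

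Our contributions are the following.

1. Under the exact score, we prove two-mode dominance and floor-free convergence to a segment from an explicit noise level onward (Theorem 4.1). The exponent of the failure probability is optimal (Proposition 4.3).
2. We show that exact-score hallucinations do not concentrate on segments (Proposition 4.4). For an open class of smoothed denoisers, we prove that they do, and that only the shortest segments occur (Theorem 4.6).
3. For the same class, we prove matching upper and lower bounds on the hallucination exponents of DDIM and DDPM (Theorem 5.1). The gap between them comes from the doubled score coefficient of DDPM.

## 2 Problem Setting

**Notation**: The target is $p_{\rm data}=\sum_{k=1}^N\pi_k\mathcal N(\mu_k,\sigma^2I)$ on $\mathbb R^d$, with $N\ge3$ distinct modes and positive weights. Put

$$\ell=\min_{i\ne j}|\mu_i-\mu_j|,\qquad D=\max_{i,j}|\mu_i-\mu_j|,\qquad M=\max_k|\mu_k|,\qquad \omega=\max_{i,k}\log\frac{\pi_i}{\pi_k}.$$

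The segment $[\mu_i,\mu_j]$ is $L^{ij}$ and its midpoint is $c^{ij}$. We allow $i=j$. A *closest pair* is one with $|\mu_i-\mu_j|=\ell$. We write

$$\phi(y)=\min_k|y-\mu_k|,\qquad h_{ik}(y)=|y-\mu_k|^2-|y-\mu_i|^2 .$$

Each $h_{ik}$ is affine and $2D$-Lipschitz. At resolution $\rho>0$, the responsibilities (normalized to sum to one), their mean and their variance are

$$\gamma_k^\rho(y)\propto\pi_ke^{-|y-\mu_k|^2/(2\rho^2)},\qquad m_\rho=\sum_k\gamma^\rho_k\mu_k,\qquad V_\rho=\sum_k\gamma_k^\rho|\mu_k-m_\rho|^2 .$$

**Diffusion Models**: In the variance preserving model (Song et al., 2021b), $x_t$ is a mixture with means $\sqrt{\bar\alpha_t}\mu_k$ and variance $\sigma_t^2=\sigma^2\bar\alpha_t+1-\bar\alpha_t$. As in Ashiq et al. (2026), we set $y=x_t/\sqrt{\bar\alpha_t}$ and $s=\sigma_t/\sqrt{\bar\alpha_t}$. The marginal is then $p_s=\sum_k\pi_k\mathcal N(\mu_k,s^2I)$, with score $(m_s(y)-y)/s^2$.

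During sampling, $s$ decreases from its value $S$ at $t=T$ to $\sigma$. We use the clock $u=\log(S/s)$, so that $s_u=Se^{-u}$ and sampling ends at $U=\log(S/\sigma)$. Write the score in use as $(\hat m_u(y)-y)/s_u^2$. We study

$$dy_u=a\big(\hat m_u(y_u)-y_u\big)\,du+\sqrt2\,\eta\,s_u\,dW_u,\qquad a\ge1,\quad\eta\ge0,\tag{1}$$

where the Brownian motion $W$ is independent of $y_0$. In continuous time, DDIM (Song et al., 2021a) is $(a,\eta)=(1,0)$ and DDPM (Ho et al., 2020) is $(a,\eta)=(2,1)$. The exact score is $\hat m_u=m_{s_u}$. With this score and $y_0\sim p_S$, both samplers satisfy $y_u\sim p_{s_u}$.

**Hallucinations**: Fix $r\in(0,\ell/2)$. The hallucination event is $H=\{\phi(y_U)\ge r\}$. This definition does not require the sample to be near a segment.

## 3 Related Work

**Diffusion Trajectories**: Wan et al. (2025) and Cai et al. (2026) prove attraction and absorption results for convex hulls and local clusters. Biccari et al. (2026) show that exact trajectories restarted away from Voronoi interfaces follow straight contractions to the nearest data point. Li and Chen (2024) bound the time windows in which a mixture component is selected. Our Lemma A.1 is the convexity argument familiar from the attraction results. Theorem 4.1 also covers trajectories on an interface between two modes, and it identifies the exact exponential cost of involving a third.

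**Hallucinations in Diffusion Models**: The picture of attraction to a segment followed by trapping at its midpoint is due to Ashiq et al. (2026). They treat score error locally and leave its full analysis open. Chen (2025) solves the denoising dynamics for a smoothed score with data on a line. Zhou et al. (2026) study temperature smoothing of the softmax weights, which is the basic example of our Assumption 4.5. Cao et al. (2023) compare ODE and SDE samplers under small score perturbations.

Zhao et al. (2026) locate the off-support mass created by finitely many exact-score Euler steps. They use large deviations governed by empty balls, together with a density identity involving the posterior covariance. Both objects appear here too, but our results concern whole continuous-time paths, inexact scores and stochastic samplers. The principle that volume expansion governs escape from an unstable set is classical (Bowen and Ruelle, 1975). See also Kifer (1981) for noisy escape from a saddle.

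## 4 DDIM Hallucinations

We begin with exact-score DDIM and turn to learned scores afterwards. Define the margin of a pair along the trajectory by

$$Z^{ij}(u)=\log\frac{\max\{\gamma_i^{s_u}(y_u),\gamma_j^{s_u}(y_u)\}}{\max_{k\notin\{i,j\}}\gamma_k^{s_u}(y_u)} .$$

For equal weights, the two-mode dominance assumption of Ashiq et al. is that $Z^{ij}(u)\ge\kappa$ at all late times.

Call mode $k$ *$\Delta$-near* at $y$ if $|y-\mu_k|^2\le\phi(y)^2+\Delta$, and let

$$R_\Delta=\inf\{\phi(y):\text{ at least three modes are $\Delta$-near at }y\}.$$

Thus $R_0$ is the smallest radius of a ball with no mode inside and at least three on its boundary. It is finite unless the modes are collinear. The mean squared distance from any point to three modes is at least $\ell^2/3$, so

$$R_\Delta^2\ge\ell^2/3-\Delta.\tag{2}$$

**Theorem 4.1** (Convergence to a Segment). *Run exact-score DDIM from $y_0\sim p_S$. Fix $\tau\in[0,U]$ with $s_\tau\le\ell/2$. Let*

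$$\kappa\ge\kappa_\tau:=\omega+\log(ND^2/s_\tau^2),\qquad \Delta=2s_\tau^2(\kappa+\omega).$$

*Outside an event of probability at most*

$$N^3\exp\Big(-\frac{R_\Delta^2-\Delta}{2s_\tau^2}\Big)\ \le\ N^3e^{2(\kappa+\omega)}\exp\Big(-\frac{\ell^2}{6s_\tau^2}\Big),\tag{3}$$

*there are $i,j$, possibly equal, such that for all $u\in[\tau,U]$,*

$$Z^{ij}(u)\ge\kappa+\tfrac12\big(e^{2(u-\tau)}-1\big),\tag{4}$$

$$\operatorname{dist}(y_u,L^{ij})\le e^{-(u-\tau)}\big(\operatorname{dist}(y_\tau,L^{ij})+NDe^{-\kappa}\big).\tag{5}$$

*For any $\delta\in(0,1)$, outside a further event of probability at most $\delta$,*

$$\operatorname{dist}(y_u,L^{ij})\le s_u\big(\sqrt d+\sqrt{2\log(1/\delta)}+1\big)\qquad\text{for all }u\in[\tau,U].\tag{6}$$

*Proof Sketch*: Proposition 4.2 below reduces the claim to a condition on the single point $y_\tau$. That condition fails only on a union of convex polyhedra far from every mode, and a half-space bound controls their Gaussian mass. See Appendix B.2.

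**Remark**: Compared with Theorem 4.2 of Ashiq et al., dominance is now a conclusion, and its margin grows like $s_u^{-2}$. Their tube radius $Ne^{-\kappa}$ is now multiplied by the decaying exponential. All constants are explicit. For equal weights and $\kappa=\kappa_\tau$, the failure probability (3) is at most $N^5(D/s_\tau)^4e^{-\ell^2/(6s_\tau^2)}$ in every dimension.

**Remark** (Standard Gaussian Seeds): Suppose instead that $x_T\sim\mathcal N(0,I)$, so that $y_0$ has density $q=\mathcal N(0,I/\bar\alpha_T)$. Take $1<b<1/\bar\alpha_T$ and put $\chi=b-(b-1)/\sigma_T^2>0$. By Hölder's inequality, a failure probability $P$ becomes at most $A^{1/b}P^{1-1/b}$, where $A=\int q^bp_S^{1-b}$. Jensen's inequality and a Gaussian integral give

$$A\le\sigma_T^{(b-1)d}\chi^{-d/2}\exp\Big(\frac{b(b-1)M^2}{2\chi S^2}\Big).$$

For every fixed $b$, this bound tends to $1$ as $\bar\alpha_T\to0$.

The deterministic step uses the *clearance* of a pair,

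$$G^{ij}=\min_{k\notin\{i,j\}}h_{ik}(c^{ij}).$$

Positive clearance says that the ball with diameter $L^{ij}$ contains no other mode, which is the condition of Gabriel and Sokal (1969). Note that $G^{ii}\ge\ell^2$.

**Proposition 4.2** (Dominance Persists). *Let $s_\tau\le\ell/2$, $\kappa\ge\kappa_\tau$ and $G^{ij}\ge4s_\tau^2$. Every exact-score DDIM trajectory with $Z^{ij}(\tau)\ge\kappa$ satisfies (4) and (5).*

*Proof Sketch*: The margin is driven by the value of $h_{ik}$ at the denoised point, which the clearance keeps positive. See Appendix B.1.

**Proposition 4.3** (Optimal Exponent). *Suppose the modes are not collinear. In the setting of Theorem 4.1, let $F_\tau$ be the event that no pair satisfies $Z^{ij}\ge\kappa_\tau$ throughout $[\tau,U]$. As $s_\tau\to0$ with $\sigma\le s_\tau$,*

$$s_\tau^2\log\mathbb P(F_\tau)\to-\frac{R_0^2}{2}\le-\frac{\ell^2}6,\qquad \liminf\, s_\tau^2\log\mathbb P\Big(\max_iZ^{ii}(\tau)<\kappa_\tau\Big)\ge-\frac{\ell^2}8 .$$

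*Proof Sketch*: Integrate $p_{s_\tau}$ near a triple tie and near a midpoint. See Appendix B.3.

**Discussion**: The first limit shows that the first bound in (3) has the right exponent. For a square grid it is $R_0^2/2=\ell^2/4$. The second shows that trajectories not yet dominated by a single mode are exponentially more common than failures. So Theorem 4.1 describes almost all of the undecided trajectories too.

It does not, however, place hallucinations on segments. Under the exact score, that statement is false.

**Proposition 4.4** (Exact-Score Hallucinations Are Isotropic). *Run exact-score DDIM or DDPM from $p_S$. As $\sigma\to0$, the law of $y_U$ given $H$ converges weakly to $\sum_k\pi_k\operatorname{Unif}\{y:|y-\mu_k|=r\}$. For $d\ge2$, this limit gives zero mass to $\bigcup_{i,j}L^{ij}$.*

The proof is in Appendix B.4. Concentration on segments must therefore come from an error in the sampler. We consider denoisers that sharpen more slowly than the noise decreases.

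**Assumption 4.5** (Lagging Denoiser). *Let $\lambda\in(0,1)$ and $\varepsilon>0$. The field $\hat m$ is bounded on $[0,\infty)\times\mathbb R^d$. It and its spatial Jacobian are continuous, and the Jacobian is bounded on bounded time intervals. There are a time $u_0$ and a locally Lipschitz function $\rho:[u_0,\infty)\to(0,\varepsilon]$ with $\lambda_u:=-\dot\rho_u/\rho_u\in[0,\lambda]$ almost everywhere, such that for all $u\ge u_0$ and all $y$,*

$$|\hat m_u(y)-m_{\rho_u}(y)|\le\varepsilon,\qquad \|\nabla\hat m_u(y)-\nabla m_{\rho_u}(y)\|_{\rm op}\le\varepsilon/\rho_u^2 .$$

**Remark**: This is a condition on the denoiser and says nothing about trajectories. It covers a small resolution floor $\rho_u=\max\{s_u,\rho\}$, the power laws $\rho_u=s_u^\lambda$, and their $C^1$ perturbations, which need not be gradients. Between modes, $\nabla m_\rho$ has size of order $\rho^{-2}$, so the last condition is a relative error. No accuracy is required before $u_0$. The exact score is the excluded endpoint $\lambda=1$.

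From here on we fix $S$ and $\hat m$ and let $\sigma\to0$. The seed $y_0$ may have any density $q$ with

$$C_0^{-1}e^{-C_0|y|^2}\le q(y)\le C_0e^{-|y|^2/C_0}$$

for some $C_0$ independent of $\sigma$. This includes $y_0\sim p_S$ and $x_T\sim\mathcal N(0,I)$. Define

$$\Theta(u)=\int_{u_0}^u\frac{dv}{\rho_v^2},\qquad u_r=U-\frac1a\log\frac{\ell}{2r}.$$

For $\theta\in(0,1)$, define $u_\theta$ by $\Theta(u_\theta)=\theta\,\Theta(U)$.

**Theorem 4.6** (Hallucinations Are Mode Interpolations). *Fix the modes, the weights, $a,\eta,r,\lambda$, a width $w>0$ and $\theta\in(0,1)$. There are $\varepsilon_0,c>0$ with the following property. Suppose Assumption 4.5 holds with $\varepsilon\le\varepsilon_0$, and $\sigma$ is sufficiently small. Then, conditionally on $H$, with probability at least $1-e^{-c\Theta(U)}$ there is a closest pair $(i,j)$ such that:*

1. *(Segment) $\operatorname{dist}(y_u,L^{ij})\le w$ for all $u\in[u_\theta,U]$.*
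2. *(Dominance) $\max\{h_{ik}(y_u),h_{jk}(y_u)\}\ge\ell^2/4$ for all $k\notin\{i,j\}$ and $u\in[u_\theta,U]$.*
3. *(Trapping) $|y_u-c^{ij}|\le w$ for all $u\in[u_\theta,u_r]$.*

*Proof Sketch*: The log-Jacobian of the flow is, up to a small error, at least a positively weighted integral of $\phi(y_u)^2$. Paths that remain far from the modes therefore come from a small volume of seeds. The cheapest place to wait is the midpoint of a closest pair. See Appendix B.6.

**Discussion**: Dominance, attraction to a segment and midpoint trapping all hold for almost every hallucinating trajectory, under DDIM as well as DDPM. Since $\Theta(U)\ge(U-u_0)/\varepsilon^2$, the exceptional fraction decays at least polynomially in $\sigma$. Proposition 4.4 shows that the condition $\lambda<1$ cannot be relaxed to $\lambda\le1$.

## 5 DDPM Hallucinations

The same argument measures how often hallucinations occur, which lets us compare the samplers.

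**Theorem 5.1** (Hallucination Exponent). *Fix the modes, the weights and $a,\eta,r,\lambda$. There are $\varepsilon_0,C>0$ such that, under Assumption 4.5 with $\varepsilon\le\varepsilon_0$ and for all sufficiently small $\sigma$,*

$$(1-C\varepsilon)J\le-\log\mathbb P(H)\le(1+C\varepsilon)J,\qquad J:=\frac{a\ell^2}{4}\,\Theta(u_r).$$

*Proof Sketch*: Once the noise path is fixed, (1) is still a flow of diffeomorphisms, so the volume argument bounds $\mathbb P(H)$ from above. For the other direction, we construct a ball of endpoints whose trajectories follow a shortest segment. See Appendix B.5.

**Corollary 5.2** (DDPM Squares the Rate). *Under the conditions of Theorem 5.1, with the same denoiser in both samplers and a larger constant $C$,*

$$\mathbb P_{\rm DDPM}(H)\le\mathbb P_{\rm DDIM}(H)^{\,2-C\varepsilon}.$$

*If $\hat m_u=m_{\max\{s_u,\rho\}}$ for a fixed small $\rho$, then for sufficiently small $\sigma$,*

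$$\mathbb P(H)=\sigma^{(1+O(\rho))\,a\ell^2/(4\rho^2)}.$$

*If $\hat m_u=m_{s_u^\lambda}$ with $0<\lambda<1$, then as $\sigma\to0$,*

$$-\sigma^{2\lambda}\log\mathbb P(H)\to\frac{a\ell^2}{8\lambda}\Big(\frac{2r}{\ell}\Big)^{2\lambda/a},\qquad \frac{\log\mathbb P_{\rm DDPM}(H)}{\log\mathbb P_{\rm DDIM}(H)}\to2\Big(\frac{\ell}{2r}\Big)^{\lambda}.$$

*Proof*: Since $u_r$ increases with $a$, the value of $J$ at $a=2$ is at least twice its value at $a=1$. In the first example take $\varepsilon=\rho$ and $\Theta(u)=(u-u_0)/\rho^2$. In the second, Assumption 4.5 holds for every $\varepsilon$, and $\Theta(u)\sim s_u^{-2\lambda}/(2\lambda)$. ∎

**Discussion**: The exponent $J$ depends on $a$ but not on $\eta$. Ashiq et al. show that noise frees a trajectory *started* at the midpoint. After averaging over seeds, however, the leading-order gain comes from the stronger drift, and the noiseless sampler $(a,\eta)=(2,0)$ has the same $J$ as DDPM. The noise is what allows that drift to be used while keeping the correct marginals under the exact score.

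Ashiq et al. report learned-score hallucination rates of $0.078$ for DDIM and $0.005$ for DDPM, whose logarithms have ratio about $2.1$. This is consistent with Corollary 5.2. It is not a test of it, since we have not checked Assumption 4.5 for their network.

## 6 Discussion

Two-mode dominance follows from the DDIM dynamics, with a failure exponent set by the smallest empty ball through three modes. This alone does not explain why hallucinations lie on segments. A lag in the resolution of the denoiser does, and it also determines the gap between DDIM and DDPM.

**Limitations and Future Work**: Our results concern continuous time and components with a common isotropic covariance, and we report no experiments. Theorem 4.1 is non-asymptotic. Theorems 4.6 and 5.1 hold for small $\sigma$ at a fixed threshold $r$, with constants that depend on the mixture and the dimension. Assumption 4.5 uses one resolution throughout space. A trained network may resolve some interfaces better than others, and extending the analysis to that case is open.

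## References

- Aithal, S. K., Maini, P., Lipton, Z. C., and Kolter, J. Z. Understanding hallucinations in diffusion models through mode interpolation. NeurIPS, 2024.
- Ashiq, M. H., Arora, S., Harish, A. N., Kharbanda, I., Tseng, H. Y., and Chrysos, G. G. Why DDIM hallucinates more than DDPM: A theoretical analysis of reverse dynamics. ICML, 2026. arXiv:2605.06831.
- Biccari, U., Huang, J., Liu, K., and Zuazua, E. Late-time dynamics of flow matching: Distance geometry and learning. arXiv:2611.27653, 2026.
- Bowen, R. and Ruelle, D. The ergodic theory of Axiom A flows. Invent. Math. 29, 1975.
- Cai, J.-F., Su, Z., and Wang, C. Particle dynamics of flow matching and classifier-free guidance from a stagewise geometry perspective. arXiv:2609.06947, 2026.
- Cao, Y., Chen, J., Luo, Y., and Zhou, X. Exploring the optimal choice for generative processes in diffusion models: Ordinary vs stochastic differential equations. NeurIPS, 2023.
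- Chen, Z. On the interpolation effect of score smoothing in diffusion models. arXiv:2502.19499, 2025.
- Gabriel, K. R. and Sokal, R. R. A new statistical approach to geographic variation analysis. Systematic Zoology 18, 1969.
- Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. NeurIPS, 2020.
- Kifer, Y. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. Israel J. Math. 40, 1981.
- Li, M. and Chen, S. Critical windows: Non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.
- Song, J., Meng, C., and Ermon, S. Denoising diffusion implicit models. ICLR, 2021a.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. ICLR, 2021b.
- Wan, Z., Wang, Q., Mishne, G., and Wang, Y. Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730, 2025.
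- Zhao, Z., Shi, C., Chen, Y., and Ni, Q. Off-support geometry of few-step diffusion and flow matching. arXiv:2612.43481, 2026.
- Zhou, X., Zhang, J., and Wright, S. J. Smoothing the score function to enhance generalization in diffusion models. arXiv:2601.19285, 2026.

## A Helpful Lemmas

Let $n_u=\sqrt2\eta\int_0^us_v\,dW_v$. We call the noise *quiet after $u_*$* if $|n_v-n_{u_*}|\le\varepsilon$ for all $v\ge u_*$. Constants $C$ depend only on the modes, the weights, $d,a,\eta,r,\lambda$, and may change from line to line. We always take $\varepsilon$ small in terms of these quantities.

**Lemma A.1** (Variation of Constants). *For $u\le u'$, a solution of (1) satisfies*

$$y_{u'}=e^{-a(u'-u)}y_u+\int_u^{u'}ae^{-a(u'-v)}\hat m_v(y_v)\,dv+E,\qquad E=\int_u^{u'}e^{-a(u'-v)}dn_v .$$

*For every nonempty closed convex set $K$,*

$$\operatorname{dist}(y_{u'},K)\le e^{-a(u'-u)}\operatorname{dist}(y_u,K)+\int_u^{u'}ae^{-a(u'-v)}\operatorname{dist}(\hat m_v(y_v),K)\,dv+|E|.$$

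*If the noise is quiet after some $u_*\le u$, then $|E|\le2\varepsilon$.*

*Proof.* Differentiating $e^{av}y_v$ gives the identity. Its first two terms form a convex combination, and $\operatorname{dist}(\cdot,K)$ is convex and $1$-Lipschitz. Integration by parts writes $E$ as $n_{u'}-n_{u_*}$ minus a convex combination of values $n_v-n_{u_*}$ with $v\in[u,u']$. ∎

**Lemma A.2** (Soft Distance). *Let $f_\rho(y)=-2\rho^2\log\sum_k\pi_ke^{-|y-\mu_k|^2/(2\rho^2)}$. Then $\nabla m_\rho$ is positive semidefinite with trace $V_\rho/\rho^2\le D^2/\rho^2$, and*

$$\nabla f_\rho=2(y-m_\rho),\qquad f_\rho\ge\phi^2,\qquad \big|f_\rho-V_\rho-|y-m_\rho|^2\big|+|\rho\,\partial_\rho f_\rho|\le C\rho^2 .$$

*Proof.* Let $Q=\sum_k\gamma_k^\rho|y-\mu_k|^2=V_\rho+|y-m_\rho|^2$, so that $Q\ge\phi^2$. Differentiation gives the formula for $\nabla f_\rho$, together with

$$\nabla m_\rho=\rho^{-2}\sum_k\gamma_k^\rho(\mu_k-m_\rho)(\mu_k-m_\rho)^\top,\qquad \rho\,\partial_\rho f_\rho=2(f_\rho-Q).$$

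Finally, $f_\rho-Q=2\rho^2\sum_k\gamma_k^\rho\log(\gamma_k^\rho/\pi_k)$, which lies in $[0,\,2\rho^2\log(1/\min_k\pi_k)]$. ∎

**Lemma A.3** (One- and Two-Mode Regions). *Let $\rho\le\varepsilon$ and $w_0=\ell^2/(8D)$.*

1. *If $h_{ik}(y)\ge2\ell\varepsilon$ for all $k\ne i$, then $|m_\rho(y)-\mu_i|\le\varepsilon$ and $V_\rho(y)\le\varepsilon$.*
2. *If $x\ge0$ and $|y-\mu_i|\le\ell/2-x$, then $h_{ik}(y)\ge2\ell x$ for all $k\ne i$.*
3. *Let $(i,j)$ be a closest pair and $\operatorname{dist}(y,L^{ij})\le w_0$. Then $\max\{h_{ik}(y),h_{jk}(y)\}\ge\ell^2/4$ for all other $k$. Moreover, $\operatorname{dist}(m_\rho(y),L^{ij})\le\varepsilon$ and $V_\rho(y)\le\ell^2/4+\varepsilon$.*

*Proof.* We use $\gamma_k^\rho\le e^{\omega-h_{ik}/(2\rho^2)}$, and $V_\rho\le\sum_k\gamma_k^\rho|\mu_k-z|^2$ for any point $z$.

In part 1, the other modes have total responsibility at most $Ce^{-\ell/\varepsilon}$. Take $z=\mu_i$.

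Part 2 follows from $|y-\mu_k|\ge\ell/2+x$.

In part 3, the parallelogram law gives $|c^{ij}-\mu_k|^2\ge3\ell^2/4$, so $h_{ik}(c^{ij})\ge\ell^2/2$. Also $h_{ik}(\mu_i)\ge\ell^2$. Hence $h_{ik}\ge\ell^2/2$ on $[\mu_i,c^{ij}]$, and likewise $h_{jk}\ge\ell^2/2$ on $[\mu_j,c^{ij}]$. Moving by $w_0$ loses at most $\ell^2/4$. The other modes therefore have total responsibility at most $Ce^{-\ell^2/(8\varepsilon^2)}$. Take $z=c^{ij}$. ∎

**Lemma A.4** (Absorption). *Let Assumption 4.5 hold, and suppose the noise is quiet after some time in $[u_0,u]$. Let $u'\ge u$.*

1. *If $\min_{k\ne i}h_{ik}(y_v)\ge2\ell\varepsilon$ for all $v\in[u,u']$, then*
$$\big|y_{u'}-\mu_i-e^{-a(u'-u)}(y_u-\mu_i)\big|\le4\varepsilon.\tag{7}$$
2. *If $\min_{k\ne i}h_{ik}(y_u)\ge12D\varepsilon$, then (7) holds for every $u'\ge u$.*
3. *If $(i,j)$ is a closest pair and $\operatorname{dist}(y_u,L^{ij})\le w_0/2$, then*
$$\operatorname{dist}(y_{u'},L^{ij})\le e^{-a(u'-u)}\operatorname{dist}(y_u,L^{ij})+4\varepsilon.$$

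*Proof.* In part 1, Lemma A.3 gives $|\hat m_v(y_v)-\mu_i|\le2\varepsilon$. Now apply Lemma A.1.

In part 2, affinity gives $h_{ik}\ge12D\varepsilon$ on $[y_u,\mu_i]$. Thus $h_{ik}\ge2D\varepsilon\ge2\ell\varepsilon$ on the closed $5\varepsilon$-neighborhood of that segment. Up to a first exit from this neighborhood, (7) keeps the path within $4\varepsilon$ of the segment. So there is no exit.

In part 3, Lemmas A.1 and A.3 give the inequality up to a first exit from the $w_0$-neighborhood of $L^{ij}$. Since $4\varepsilon<w_0/2$, there is again no exit. ∎

## B Proofs

### B.1 Proof of Proposition 4.2

Write $Z=Z^{ij}$, $m=m_{s_u}(y_u)$, $\gamma_k=\gamma_k^{s_u}(y_u)$ and $\beta=\sum_{k\notin\{i,j\}}\gamma_k$. Then $\beta\le(N-1)e^{-Z}$. Since $N\ge3$ and $D\ge2s_\tau$, we have $\kappa\ge\omega+\log12$. Put $\kappa'=\kappa-\log\frac N{N-1}$, so that $\omega<\kappa'<\kappa$.

Consider a time with $Z>\kappa'$. Then $\beta\le Ne^{-\kappa}\le s_\tau^2/D^2$. By symmetry, suppose $\gamma_i\ge\gamma_j$. Let $k$ have the largest responsibility outside $\{i,j\}$. At this time $Z$ equals

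$$Z_{ik}:=\log\frac{\pi_i}{\pi_k}+\frac{h_{ik}(y_u)}{2s_u^2}.$$

As $Z>\omega$, we have $h_{ik}(y_u)\ge0$. Because $h_{ik}$ is affine and $\dot y_u=m-y_u$,

$$\dot Z_{ik}=\frac{h_{ik}(m)+h_{ik}(y_u)}{2s_u^2}\ge\frac{h_{ik}(m)}{2s_u^2}.$$

Now $m=(1-\beta)m'+\beta m''$, where $m'\in[\mu_i,c^{ij}]$ and $m''$ is a convex combination of modes. We have $h_{ik}(m')\ge\min\{\ell^2,G^{ij}\}\ge4s_\tau^2$ and $h_{ik}(m'')\ge-D^2$. Using $4s_\tau^2\le D^2$,

$$h_{ik}(m)\ge4s_\tau^2-2\beta D^2\ge2s_\tau^2 .$$

The function $Z$ is built from finitely many $C^1$ functions by maxima and minima. It is therefore locally Lipschitz, and almost everywhere its derivative equals that of the active $Z_{ik}$. Thus $\dot Z\ge e^{2(u-\tau)}$ almost everywhere on $\{Z>\kappa'\}$. Since $Z(\tau)\ge\kappa>\kappa'$, the path never leaves this set, and integration gives (4).

Finally, $\operatorname{dist}(m,L^{ij})\le\beta D\le NDe^{-Z}$. Apply Lemma A.1 with $a=1$ and $E=0$, and substitute $x=e^{v-\tau}$:

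$$e^{u-\tau}\operatorname{dist}(y_u,L^{ij})\le\operatorname{dist}(y_\tau,L^{ij})+NDe^{-\kappa}\int_1^\infty e^{-(x^2-1)/2}dx .$$

The integral is at most $1$, which proves (5). ∎

### B.2 Proof of Theorem 4.1

Write $s=s_\tau$, and note that $\Delta\ge4s^2$. We may assume $R_\Delta^2>\Delta$, since otherwise (3) exceeds one. Let $A(y)$ be the set of $\Delta$-near modes at $y$. For a set $B$ of indices,

$$P_B:=\{y:B\subseteq A(y)\}=\{y:h_{kb}(y)\le\Delta\text{ for all }b\in B\text{ and all }k\}$$

is a closed convex polyhedron. Call $B$ *bad* if it has three elements, or if $B=\{i,j\}$ has two elements and $G^{ij}<4s^2$.

We claim that $\phi^2\ge R_\Delta^2-\Delta$ on $P_B$ for every bad $B$. This is immediate at points with $|A(y)|\ge3$. Otherwise $A(y)=B=\{i,j\}$, and we may suppose $\mu_i$ is a nearest mode.

Move along the segment from $y$ to $c^{ij}$. The function $h_{ij}$ stays in $[0,\Delta]$. The function $\min_{k\notin B}h_{ik}$ starts above $\Delta$ and ends below it, so it equals $\Delta$ at some point $y'$. At $y'$, mode $i$ is nearest and three modes are $\Delta$-near. Hence

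$$R_\Delta\le|y'-\mu_i|\le\max\{|y-\mu_i|,|c^{ij}-\mu_i|\}\le|y-\mu_j|\le\sqrt{\phi(y)^2+\Delta},$$

where we used $|\mu_i-\mu_j|\le2|y-\mu_j|$. This proves the claim.

Each nonempty bad polyhedron is thus at distance at least $(R_\Delta^2-\Delta)^{1/2}$ from every $\mu_k$. By convexity, it lies in a half-space at that distance from $\mu_k$. Its mass under each component of $p_s$ is therefore at most $\exp(-(R_\Delta^2-\Delta)/(2s^2))$. There are at most $N^3$ bad sets and $y_\tau\sim p_s$. So the first expression in (3) bounds the probability that $y_\tau$ lies in a bad polyhedron. The second expression follows from (2).

Outside the bad polyhedra, $A(y_\tau)=\{i,j\}$ with $G^{ij}\ge4s^2$, where possibly $i=j$. Take $\mu_i$ to be a nearest mode. For $k\notin\{i,j\}$ we have $h_{ik}(y_\tau)>\Delta$, so $Z^{ij}(\tau)\ge\Delta/(2s^2)-\omega=\kappa$. Proposition 4.2 gives (4) and (5).

For (6), represent $y_\tau$ in law as a random mode plus $s\xi$, with $\xi$ standard Gaussian. Then $\operatorname{dist}(y_\tau,L^{ij})\le\phi(y_\tau)\le s|\xi|$. Gaussian concentration gives $|\xi|\le\sqrt d+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. Also $NDe^{-\kappa}\le s^2/D\le s$. Substitute both bounds into (5). ∎

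### B.3 Proof of Proposition 4.3

Write $s=s_\tau$. With $\kappa=\kappa_\tau$ we have $\Delta\to0$. Since $R_\Delta\le R_0<\infty$, near-minimizers in the definition of $R_\Delta$ stay bounded. Each of their limit points has three nearest modes, so $R_\Delta\to R_0$. Theorem 4.1 now gives $\limsup s^2\log\mathbb P(F_\tau)\le-R_0^2/2$.

Conversely, let $y_*$ have three nearest modes at distance $R_0$. If $b$ is one of them and $|y-y_*|\le s^2/D$, then $h_{kb}(y)\le2s^2$ for all $k$. Hence $\log(\gamma_k^s/\gamma_b^s)\le\omega+1<\kappa_\tau$ at $y$. Every pair omits one of the three modes, so $F_\tau$ occurs whenever $y_\tau$ lies in this ball. The $p_s$-mass of the ball is at least $C^{-1}s^de^{-R_0^2/(2s^2)}$. This proves the limit, and (2) gives $R_0^2\ge\ell^2/3$.

For the last assertion, repeat this argument at the midpoint of a closest pair, which has two nearest modes at distance $\ell/2$. ∎

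### B.4 Proof of Proposition 4.4

We have $y_U\sim p_{\rm data}$. Given component $k$, write $y_U=\mu_k+\sigma\xi$. The event $H$ differs from $\{\sigma|\xi|\ge r\}$ only within $\{\sigma|\xi|\ge\ell-r\}$, and $\ell-r>r$. For every $r'>r$,

$$\mathbb P(\sigma|\xi|\ge r')\big/\mathbb P(\sigma|\xi|\ge r)\to0 .$$

So, conditionally on $H$, the component weights converge to $\pi_k$, the radius converges to $r$, and the direction becomes uniform. The segments meet each sphere in finitely many points, which have zero mass when $d\ge2$. ∎

### B.5 Proof of Theorem 5.1

Write $\Theta=\Theta(U)$, which tends to infinity as $\sigma\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit. Unlike $C$, they may depend on all fixed data, including $\varepsilon$ and $\hat m$. For small $\sigma$, any $o(\Theta)$ term can be absorbed into $\varepsilon\Theta$.

**Step 1: The clock.** Since $0\le\lambda_u\le\lambda<1$, the ratio $s_u/\rho_u$ decreases to zero, and $\rho_u^{-2}+\Theta(u)=O(s_u^{-2\lambda})$. Also, $\rho_u^{-2}$ is nondecreasing and $\rho_u^{-2}\le e^{2x}\rho_{u-x}^{-2}$ for $x\ge0$. Integrating, for fixed $x$ and large $U$,

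$$\Theta(U-x)\ge e^{-2x}\Theta-O(1),\qquad \rho_U^{-2}\le e^2\Theta.\tag{8}$$

In particular, $\Theta/C\le J\le C\Theta$. It therefore suffices to prove $|\log\mathbb P(H)+J|\le C\varepsilon\Theta$.

Define $u_1$ by $s_{u_1}=\Theta^{-1/(1+\lambda)}$. Then $u_1\to\infty$ and $u_1=O(\log\Theta)$, and

$$\rho_{u_1}^{-2}+\Theta(u_1)=o(\Theta),\qquad u_1s_{u_1}^2=o(1/\Theta).\tag{9}$$

By (8) and (9), $U-u_1\to\infty$.

**Step 2: Volume.** For each fixed continuous noise path, $y_u-n_u$ solves an ODE whose field is $C^1$ and globally Lipschitz in space. So $y_0\mapsto y_U$ is a $C^1$ diffeomorphism of $\mathbb R^d$. By Liouville's formula, its log-Jacobian determinant is

$$\Lambda=a\int_0^U\big(\operatorname{div}\hat m_u(y_u)-d\big)\,du.$$

Write $V_u=V_{\rho_u}(y_u)$. Lemma A.2, Assumption 4.5 and $1\le\varepsilon/\rho_u^2$ give, for every path,

$$\Big|\Lambda-a\int_{u_0}^U\frac{V_u}{\rho_u^2}\,du\Big|\le C\varepsilon\Theta.\tag{10}$$

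Condition on the noise and change variables from $y_0$ to $y_U$. For every real $K$, this gives

$$\mathbb P\big(\Lambda\ge K,\ |y_U|\le M+3\big)\le C\|q\|_\infty e^{-K}.\tag{11}$$

**Step 3: A good event.** Let $\mathcal G$ be the event on which $|y_{u_1}|\le M+2$, the noise is quiet after $u_1$, and $|X|\le\varepsilon\Theta$, where

$$X=\int_{u_1}^U\rho_u^{-2}\,\mathbf 1_{\{|y_u|\le M+3\}}\,\langle y_u-m_{\rho_u}(y_u),dn_u\rangle .$$

We show that

$$\Theta^{-1}\log\mathbb P(\mathcal G^c)\to-\infty.\tag{12}$$

Apply Lemma A.1 on $[0,u_1]$. The drift integral has norm at most $M+\varepsilon+o(1)\le M+1$. The seed term has norm at most $s_{u_1}|y_0|/S$, and $y_0$ has Gaussian tails. The noise term is centered Gaussian, with variance at most $2\eta^2u_1s_{u_1}^2$ per coordinate. After $u_1$, each coordinate of $n$ has total remaining variance $\eta^2s_{u_1}^2$. By Gaussian tail bounds, the reflection principle and (9), the first two conditions fail with probability $o(e^{-K\Theta})$ for every fixed $K$.

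The quadratic variation of $X$ is at most $C(s_{u_1}/\rho_{u_1})^2\Theta=o(\Theta)$. The exponential martingale inequality gives the same conclusion for the third condition. This proves (12).

On $\mathcal G$, Lemma A.1 applied to the ball of radius $M+2$ gives $|y_u|\le M+3$ throughout $[u_1,U]$.

**Step 4: Distance forces expansion.** For a function $g$ on $[u_1,U]$, define

$$\mathcal I[g]=\frac{g(U)}{2\rho_U^2}+\int_{u_1}^U(a-\lambda_u)\frac{g(u)}{\rho_u^2}\,du .$$

This functional is linear. It is monotone because $a-\lambda_u\ge1-\lambda>0$. By (8), $\mathcal I[1]\le C\Theta$.

Put $f_u=f_{\rho_u}(y_u)$ and $m=m_{\rho_u}(y_u)$. Itô's formula gives

$$df_u=\Big(-\lambda_u\rho_u\partial_\rho f+2a\langle y_u-m,\hat m_u(y_u)-y_u\rangle+\eta^2s_u^2\operatorname{tr}\nabla^2f\Big)du+2\langle y_u-m,dn_u\rangle .$$

By Lemma A.2, $|\operatorname{tr}\nabla^2f|\le C/\rho_u^2$. For small $\sigma$ we have $s_u^2/\rho_u^2\le\varepsilon$ on $[u_1,U]$. On $\mathcal G$, the other bounds of Lemma A.2 therefore give

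$$df_u=-2a(f_u-V_u)\,du+2\langle y_u-m,dn_u\rangle+e_u\,du,\qquad |e_u|\le C\varepsilon .$$

Multiply by $1/(2\rho_u^2)$ and integrate by parts, using $d(\rho_u^{-2})=2\lambda_u\rho_u^{-2}du$:

$$a\int_{u_1}^U\frac{V_u}{\rho_u^2}\,du=\mathcal I[f]-\frac{f_{u_1}}{2\rho_{u_1}^2}-X-\int_{u_1}^U\frac{e_u}{2\rho_u^2}\,du .$$

On $\mathcal G$ we have $f_{u_1}\le C$, so the second term is $o(\Theta)$ by (9). Since $V_u\ge0$ and $f_u\ge\phi(y_u)^2$, (10) yields

$$\Lambda\ge\mathcal I[\phi(y_\cdot)^2]-C\varepsilon\Theta\qquad\text{on }\mathcal G.\tag{13}$$

**Step 5: Upper bound on $\mathbb P(H)$.** Let $g(u)=\min\{\ell^2/4,\ r^2e^{2a(U-u)}\}$, and work on $\mathcal G\cap H$. Suppose $\phi(y_u)\le\ell/2-6D\varepsilon/\ell$ at some $u\in[u_1,U]$. Then Lemmas A.3(2) and A.4(2) give $r\le e^{-a(U-u)}\phi(y_u)+4\varepsilon$. At every $u\in[u_1,U]$ we thus have

$$\phi(y_u)\ge\min\big\{\ell/2-6D\varepsilon/\ell,\ (r-4\varepsilon)e^{a(U-u)}\big\}\ge(1-C\varepsilon)\sqrt{g(u)}.\tag{14}$$

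In particular, $\phi(y_u)^2\ge g(u)-C\varepsilon$. Another integration by parts gives

$$\mathcal I[g]=\frac{g(u_1)}{2\rho_{u_1}^2}+\int_{u_1}^U\frac{ag+g'/2}{\rho_u^2}\,du=J+o(\Theta),\tag{15}$$

because $ag+g'/2$ equals $a\ell^2/4$ before $u_r$ and vanishes afterwards. By (13), $\Lambda\ge J-C\varepsilon\Theta$ on $\mathcal G\cap H$. Now (11) and (12) give $\mathbb P(H)\le e^{-J+C\varepsilon\Theta}$.

**Step 6: Lower bound on $\mathbb P(H)$.** The martingale $n$ converges almost surely. So there are constants $u_2\ge u_0$ and $K_2$, independent of $\sigma$, such that with probability at least $1/2$ the noise is quiet after $u_2$ and $\sup_u|n_u|\le K_2$. Fix such a noise path and a closest pair $(i,j)$.

Start solutions at time $u_2$ from the points of $L^{ij}$. By Lemma A.4, all of them stay within $4\varepsilon$ of $L^{ij}$. Those started at $\mu_i$ and $\mu_j$ end within $4\varepsilon$ of their starting points. By continuity, one of the solutions, $y^*$, has $|y_U^*-\mu_i|=r+\varepsilon$.

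Let $y$ be any solution with the same noise. Since $\nabla m_\rho$ is positive semidefinite, for $u\ge u_2$,

$$\frac d{du}|y_u-y^*_u|^2\ge-2a\Big(1+\frac{\varepsilon}{\rho_u^2}\Big)|y_u-y^*_u|^2\ge-\frac{4a\varepsilon}{\rho_u^2}|y_u-y^*_u|^2 .$$

Hence $|y_u-y_u^*|\le e^{2a\varepsilon\Theta}|y_U-y_U^*|$ on $[u_2,U]$.

Let $\mathcal B$ be the ball of radius $\varepsilon e^{-2a\varepsilon\Theta}$ about $y_U^*$, and consider any solution ending in $\mathcal B$. It stays within $5\varepsilon$ of $L^{ij}$ on $[u_2,U]$. It also satisfies $r\le|y_U-\mu_i|\le r+2\varepsilon<\ell/2-\varepsilon$, so it belongs to $H$.

Let $u'\ge u_2$ be the smallest time such that $|y_v-\mu_i|\le\ell/2-\varepsilon$ on $[u',U]$. Lemmas A.3(2) and A.4(1) give

$$\big|e^{-a(U-u')}|y_{u'}-\mu_i|-r\big|\le6\varepsilon .$$

For large $U$ this rules out $u'=u_2$. Thus $|y_{u'}-\mu_i|=\ell/2-\varepsilon$, and so $|u'-u_r|\le C\varepsilon$.

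By Lemma A.3, $V_u\le\ell^2/4+\varepsilon$ on $[u_2,u']$ and $V_u\le\varepsilon$ on $[u',U]$. The interval $[u_0,u_2]$ contributes $O(1)$ to the integral in (10). By (8), $|\Theta(u')-\Theta(u_r)|\le C\varepsilon\Theta$. Therefore $\Lambda\le J+C\varepsilon\Theta$ for every solution ending in $\mathcal B$.

The position $y_{u_2}$, the field $\hat m$ and the noise path are bounded independently of $\sigma$. By the identity in Lemma A.1, so is the seed $y_0$. Hence $q(y_0)$ is bounded below, and changing variables gives

$$\mathbb P(H\mid n)\ge\int_{\mathcal B}q(y_0)\,e^{-\Lambda}\,dy_U\ge e^{-J-C\varepsilon\Theta}.$$

Averaging over the chosen noise paths proves

$$\mathbb P(H)\ge e^{-J-C\varepsilon\Theta}.\tag{16}$$

Together with Step 5, this proves the theorem. ∎

### B.6 Proof of Theorem 4.6

We keep the notation of Appendix B.5. Choose $0<\zeta\le\min\{w/7,w_0/4\}$ so small that no squared distance between modes lies in $(\ell^2,\ell^2+6\zeta^2]$. Let $x_0=a^{-1}\log(2\ell/r)$.

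Decreasing $\theta$ strengthens the three conclusions, so we may assume $\theta\le e^{-2x_0}/2$. By (8) and (9), $u_1<u_\theta\le U-x_0$ for small $\sigma$. We take $\varepsilon_0$ small in terms of $\zeta$ and $\theta$ as well. Define the event

$$\mathcal E=\big\{\phi(y_u)^2\le\ell^2/4+\zeta^2\text{ for some }u\in[u_1,u_\theta]\big\}.$$

**The conclusions hold on $\mathcal E\cap\mathcal G\cap H$.** Let $u$ be a time as in $\mathcal E$, and let $\mu_i$ be a mode nearest to $y_u$. Suppose $h_{ik}(y_u)\ge\zeta^2$ for all $k\ne i$. Since $\zeta^2\ge12D\varepsilon$, Lemma A.4(2) gives

$$|y_U-\mu_i|\le e^{-ax_0}\ell+4\varepsilon<r,$$

which contradicts $H$. So $h_{ij}(y_u)<\zeta^2$ for some $j\ne i$. By the parallelogram law,

$$2|y_u-c^{ij}|^2+\tfrac12|\mu_i-\mu_j|^2=|y_u-\mu_i|^2+|y_u-\mu_j|^2\le\tfrac12\ell^2+3\zeta^2 .$$

By the choice of $\zeta$, the pair $(i,j)$ is a closest pair, and $|y_u-c^{ij}|\le2\zeta$. Lemma A.4(3) keeps the path within $3\zeta$ of $L^{ij}$ from then on. This is conclusion 1, and Lemma A.3(3) gives conclusion 2.

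For $v\in[u_\theta,u_r]$, (14) gives $\phi(y_v)\ge\ell/2-C\varepsilon$. The projection of $y_v$ onto $L^{ij}$ is then at distance at least $\ell/2-C\varepsilon-3\zeta$ from both endpoints. Hence $|y_v-c^{ij}|\le6\zeta+C\varepsilon\le w$, which is conclusion 3.

**The complement is negligible.** On $\mathcal E^c\cap\mathcal G\cap H$ we have $\phi(y_u)^2\ge g(u)+\zeta^2$ on $[u_1,u_\theta]$. By (14), $\phi(y_u)^2\ge g(u)-C\varepsilon$ on the rest of $[u_1,U]$. Using (9), (13), (15) and $a-\lambda_u\ge1-\lambda$,

$$\Lambda\ge J+(1-\lambda)\zeta^2\theta\,\Theta-C\varepsilon\Theta .$$

Apply (11) and (12), and divide by (16):

$$\mathbb P\big((\mathcal E\cap\mathcal G)^c\mid H\big)\le\exp\big(-(1-\lambda)\zeta^2\theta\,\Theta+C\varepsilon\Theta\big).$$

Taking $c=(1-\lambda)\zeta^2\theta/2$ and $\varepsilon_0\le c/C$ completes the proof. ∎
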